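# The Cost of Learning from a Single Sample Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reinforcement learning methods are often analyzed for independent samples and then run on one sample path. For the variance of a sample average, the change costs a factor of the mixing time $\tau$. We determine the cost for arbitrary learning rules and arbitrary measures of performance. Take any rule that maps $n$ independent samples to a $k$-bit answer, such as a gradient estimate, a critic or a controller. Its output distribution can be reproduced, to within $\delta$ in total variation, from a path of length
$$O\big(\tau n\ln(\min\{k,n\}/\delta)\big),$$
with no knowledge of the environment beyond $\tau$. This order is optimal in all four parameters. The overhead is therefore governed by the length of the answer, and does not grow with the sample size when that length is fixed. The construction averages the rule over subsets of the path with signed weights, and the main step is to show that this average is nearly a probability distribution. The lower bound comes from a problem of selecting a reactive controller. The results concern sample size only, as the construction takes exponential time.

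**Keywords:** reinforcement learning, mixing time, dependent samples, comparison of experiments, U-statistics

## 1. Introduction

A reinforcement learning agent often cannot restart its environment. Its data come from one sample path, and successive samples are dependent. Policy gradient methods such as GPOMDP (Baxter and Bartlett, 2001) were designed for this situation, and especially for systems with a very large state space and a moderate mixing time $\tau$.

Independent samples are much easier to reason about, so Greensmith, Bartlett and Baxter (2004) proceed in two steps. They find good baselines and critics for samples drawn independently from the stationary distribution. They then bound the variance of an average along the path in terms of the variance for independent samples. Their bound loses a factor $\tau$, together with either a power of the number of states or a logarithm. The extra factor can be removed (Paulin, 2015).

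The second step covers only the variance of the average of a fixed function. Once a baseline or critic is fitted to the data, the gradient estimate is no longer such an average. Once the estimate is used to select a controller, what matters is the reward of that controller. The underlying question is more general: how many steps of one path are needed to do whatever can be done with $n$ independent samples?

The standard answer is thinning. If we keep one sample in every $\tau\ln(n/\delta)$, the $n$ samples kept are within $\delta$ of independent (Berbee, 1979; Yu, 1994). Logarithms of this kind appear, for example, in the analysis of temporal difference learning (Bhandari et al., 2018) and of regression (Nagaraj et al., 2020). Sharper results are known in particular settings, including first order optimization (Beznosikov et al., 2023), least squares (Ziemann et al., 2024) and U-statistics of fixed order (Fort et al., 2011; Duchemin et al., 2021). Each uses the structure of its problem. We know of no published bound that improves on thinning for arbitrary rules.

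We show that, for rules with a $k$-bit output, the answer is
$$\Theta\Big(\tau n\ln\frac{\min\{k,n\}}{\delta}\Big).$$
The upper bound reproduces the whole distribution of the output. It therefore transfers error bounds in any norm, confidence statements, and guarantees on the reward of a learned controller. Choosing among $M$ controllers costs a factor of at most order $\tau\ln\ln M$, however large the sample. The lower bound shows that the mixing time alone does not account for the cost of dependence when the task is to select a controller. In the language of Blackwell (1953) and Le Cam (1964), we find the path length at which the deficiency for problems with $2^k$ decisions (see Torgersen, 1991) falls to $\delta$ in the worst case.

Several ideas in the proof have earlier sources. Our sampling times form a Cantor-like set, as in Merlevède et al. (2009). The signed weights are related to the generalized jackknife (Schucany et al., 1971) and to signed representations of exchangeable sequences (Kerns and Székely, 2006). Sherstov (2013) removes a similar logarithm from noise-tolerant polynomials by treating each degree separately. Our central comparison replaces the variables of a low degree polynomial one group at a time, in the spirit of Mossel et al. (2010). However, it has to hold with small *relative* error in $L^1$ and with no moment assumptions. For this we combine decoupling (de la Peña and Giné, 1999) with Markov's polynomial inequality, used as in Eskenazis and Ivanisvili (2020).

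## 2. Overview of Paper

Section 3 describes the setting and defines simulation of a learning rule. Section 4 states the main theorem and applies it to the training of a controller.

Section 5 gives the simulation algorithm and splits its analysis into terms of high and low degree. The high degree terms are exponentially small, which is proved in Appendix A. Section 6 treats the low degree terms.

Section 7 proves the lower bound.

## 3. Background

### 3.1 System Model

Let $Z_0,Z_1,\dots$ take values in a finite set $\mathcal Z$, each with the same distribution $\pi$. No bound below depends on the size of $\mathcal Z$. The uniform mixing coefficient is
$$\phi(g)=\sup\,|\Pr(B\mid A)-\Pr(B)|,$$
where the supremum is over times $t$, events $A$ of positive probability determined by $Z_0,\dots,Z_t$, and events $B$ determined by $Z_{t+g},Z_{t+g+1},\dots$.

We use two standard facts about a past and a future separated by a gap $g$ (Bradley, 2005, Equations 1.11 and 1.13). Their joint law is within $\phi(g)$ in total variation of the product of their laws. The correlation between a function of one and a function of the other is at most $2\sqrt{\phi(g)}$.

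**Definition 1.** *The sequence is $\tau$-mixing if $\phi(g)\le e^{-\lfloor g/\tau\rfloor}$ for all $g\ge1$.*

The mixing time of a finite ergodic Markov chain is the first $t$ at which all rows of $P^t$ are within $e^{-1}$ of each other in total variation. A stationary chain with mixing time at most $\tau$ is $\tau$-mixing (Greensmith et al., 2004, Notes 3 and 4).

Now consider a finite partially observable Markov decision process (POMDP) under a reactive policy, whose chain of states has mixing time at most $\tau$. Let the *segment* $Z_t$ list the observations, actions and rewards at times $t,\dots,t+S-1$, along with the states if these are visible. Segments whose starting times differ by $g\ge S$ are separated by $g-S$ transitions. So in stationarity the sequence of segments is $(\tau+S)$-mixing.

### 3.2 Learning Rules

**Definition 2.** *A rule on $n$ samples, with finite output set $\mathcal A$, is a family of functions $f_a:\mathcal Z^n\to[0,1]$, $a\in\mathcal A$, with $\sum_af_a=1$. On input $z$ it returns $a$ with probability $f_a(z)$. It is a $k$-bit rule if $\sum_a\|f_a\|_\infty\le2^k$.*

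Every rule with at most $2^k$ outputs is a $k$-bit rule, whatever memory and computation it uses. The definition also admits randomized rules with more outputs, since it bounds only the maximal leakage (Issa et al., 2020).

**Definition 3.** *A rule on $T$ samples $\delta$-simulates $f$ on a class of sequences if, for every sequence in the class, its output on $Z_0,\dots,Z_{T-1}$ is within $\delta$ in total variation of the output of $f$ on $n$ independent draws from that sequence's $\pi$.*

The simulating rule must serve the whole class, so it cannot depend on $\pi$. Averaging $f$ over the orderings of its input preserves both its output distribution and the $k$-bit property. We therefore assume that each $f_a$ is symmetric.

**Note 1.** *Applying $f$ to $Z_0,Z_g,\dots,Z_{(n-1)g}$ has error at most $n\phi(g)$. This method needs $g$ of order $\tau\ln n$ even when $k=1$.*

To see the second claim, take a chain that stays in place with probability $e^{-1/\tau}$ and otherwise jumps to a uniform state in a very large space. Independent samples are nearly always all distinct. The thinned samples are all distinct with probability at most $(1-e^{-g/\tau})^{n-1}$.

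### 3.3 Expansion of Symmetric Functions

Write $e_z$ for the point mass at $z$, and $\nu h$ for the integral of $h$ against $\nu$. For symmetric $h:\mathcal Z^n\to\mathbb R$ define
$$h_d(z_1,\dots,z_d)=\big[(e_{z_1}-\pi)\otimes\cdots\otimes(e_{z_d}-\pi)\otimes\pi^{n-d}\big]h .$$
Then (Hoeffding, 1948)
$$h(z)=\sum_{A\subset\{1,\dots,n\}}h_{|A|}(z_A).\tag{1}$$
Each $h_d$ is *degenerate*, meaning that its $\pi$-integral in any one argument is zero. We say that $h$ has degree at most $D$ if $h_d=0$ for $d>D$.

The terms of (1) are orthogonal under $\pi^n$, so $\binom nd\|h_d\|_2^2\le\|h\|_\infty^2$. Applying this to $(e_{x_1}-\pi)\otimes\cdots\otimes(e_{x_r}-\pi)h$, viewed as a function of the other $n-r$ arguments, gives
$$\binom{n-r}{d-r}\|h_d(x_1,\dots,x_r,\cdot)\|_2^2\le4^r\|h\|_\infty^2\quad\text{for all }x_1,\dots,x_r.\tag{2}$$

## 4. The Cost of Dependent Samples

Let $T^*(n,k,\tau,\delta)$ be the least $T$ such that every $k$-bit rule on $n$ samples, over any finite alphabet, is $\delta$-simulated on the $\tau$-mixing sequences by a rule on $T$ samples.

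**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all integers $n\ge42$ and $k,\tau\ge1$, and all $0<\delta\le1/4$,*
$$c\,\tau n\ln\frac{\min\{k,n\}}\delta\ \le\ T^*(n,k,\tau,\delta)\ \le\ C\,\tau n\ln\frac{\min\{k,n\}}\delta .$$
*The upper bound holds for all $n\ge1$. The lower bound holds even if the simulation need only work for fully observed stationary Markov chains with mixing time at most $\tau$.*

The upper bound comes from a result that does not require exponential mixing.

**Theorem 2.** *There is an absolute constant $D_0$ with the following property. Let $D\ge\max\{D_0,2k\}$ be a power of two, let $\varepsilon=D^{-70}$, and let $g\ge1$ be an integer. Every $k$-bit rule on $n$ samples is $(2/D)$-simulated by a rule on $2^{20}gn$ samples, on the class of sequences satisfying*
$$\phi(jg)\le\varepsilon j^{-4}\quad\text{for all }j\ge1.\tag{3}$$

For example, if $\phi(g)\le g^{-4}$, then for fixed $k$ and $\delta$ a path of length $O(n)$ suffices. The bound in Note 1 requires length of order $n^{5/4}$.

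**Proof of the upper bound in Theorem 1.** If $k>n$, use Note 1 with $g=\tau\lceil\ln(n/\delta)\rceil$. Otherwise let $D$ be the least power of two that is at least $\max\{D_0,2k/\delta\}$, and let $g=\tau\lceil70\ln D\rceil$. Then $\phi(jg)\le\varepsilon^j\le\varepsilon j^{-4}$, and Theorem 2 applies. ∎

Consider a gradient estimate in a ball of radius $M$ in $\mathbb R^K$, computed in any way, for instance with a baseline and critic fitted to the same data. Rounding it to precision $\gamma\le M$ in any norm gives a rule with $k=\lceil K\log_2(3M/\gamma)\rceil$. The overhead is thus logarithmic in $K$ and doubly logarithmic in the precision.

The theorem also applies to a whole training run. A *batch learner* keeps a memory with at most $2^k$ possible values, which determines its current reactive policy. In each of $R$ rounds it draws $n$ independent stationary segments of length $S$ under that policy, and updates its memory by an arbitrary rule.

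**Corollary 3.** *For every batch learner and $0<\delta\le1/4$ there is a learner that runs for $O((\tau+S)nR\ln(kR/\delta))$ steps, without resets, and has the following property. In every finite POMDP in which the policies used have mixing time at most $\tau$, and from every initial state, the two learners' sequences of memory values are within $\delta$ in total variation.*

**Proof.** In each round, run the current policy for $\tau\lceil\ln(2R/\delta)\rceil$ steps. Conditionally on the past, the state is then within $\delta/(2R)$ of stationarity. Next simulate the update by Theorem 1, with error $\delta/(2R)$. The conditional errors add over the rounds. ∎

In particular, if rewards lie in $[0,1]$, the expected average rewards of the two final controllers differ by at most $\delta$.

## 5. Simulation with Signed Weights

Fix $D$, $\varepsilon$ and $g$ as in Theorem 2. If $n<D^{62}$, thinning has error at most $n\varepsilon\le1/D$. We therefore assume $n\ge D^{62}$.

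### 5.1 Sampling Times

Let $N=2^H$ satisfy $2^{18}n\le N<2^{19}n$. Label the leaves of a complete binary tree of height $H$ by $1,\dots,N$. Put $t_1=0$ and $t_{i+1}=t_i+hg$, where $h$ is the height of the lowest common ancestor of leaves $i$ and $i+1$. Then
$$t_N=g\sum_{h=1}^Hh2^{H-h}<2gN<2^{20}gn .$$
We use only the samples $\xi_i=Z_{t_i}$.

Let $J=D^{30}$. The $J$ nodes at depth $\log_2J$ divide the leaves into *groups*. The $J^2$ nodes at depth $2\log_2J$ divide them into *cells*, with $J$ cells in each group. A set of leaves is *spread* if no two of them lie in the same cell.

Write $\mathbb P$ for the law of $\xi$. Write $\mathbb P'$ for the law under which the cells are independent and each cell has the same distribution as under $\mathbb P$.

### 5.2 The Algorithm

We would like to apply $f$ to a spread set, but there are fewer than $n$ cells. Signed weights allow all the *small subsets* of the chosen set to be spread.

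For a signed measure on sets of a given size, its *$d$-marginal* is obtained by passing to a uniformly random subset of size $d$. A signed measure on sets of nodes of equal depth is *refined* by replacing each node, independently, by a uniformly random descendant at a given greater depth. These two operations commute.

**Lemma 4.** *There is a signed measure $W$ of total mass one on the $n$-sets of leaves, depending only on $n$ and $D$, whose marginals $W_d$ satisfy the following.*

1. *For $d\le J^2/2$, $W_d$ is uniform on the spread $d$-sets.*
2. *For $J^2/2<d\le n$, $W_d$ is the refinement of a signed measure $w_d$ on $d$-sets of nodes at the depth $j$ with $2d\le2^j<4d$, and $\sum_B|w_d(B)|\le17^d$.*

For $x\in\mathbb R^{\mathcal A}$ with coordinates summing to one, let $\sigma(x)=x_+/\|x_+\|_1$, where $x_+$ is the positive part. Since $\|x_+\|_1\ge1$,
$$\|\sigma(x)-\sigma(y)\|_1\le2\|x-y\|_1,\qquad\|\sigma(x)-x\|_1\le\|x\|_1-1.\tag{4}$$

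> **Algorithm 1** Simulate a rule from one sample path
>
> **given** a symmetric rule $f$ and the path $Z_0,\dots,Z_{t_N}$
> **set** $\xi_i=Z_{t_i}$ for $i=1,\dots,N$
> **set** $\Psi_a=\sum_{|A|=n}W(A)f_a(\xi_A)$ for each $a\in\mathcal A$
> **return** a draw from $\sigma(\Psi)$

### 5.3 Analysis

By (1), for any symmetric $h$,
$$\sum_{|A|=n}W(A)h(\xi_A)=\sum_{d=0}^n\Psi_d(h),\qquad\Psi_d(h)=\binom nd\sum_{|A|=d}W_d(A)h_d(\xi_A).$$
The terms of high degree are small enough to be summed over all outputs.

**Lemma 5.** *We have $d_{TV}(\mathbb P,\mathbb P')\le J^2\varepsilon$. Moreover, on an extension of the probability space of $\xi\sim\mathbb P$, there is an event $\mathcal G$ with $\Pr(\mathcal G^c)\le(J^2+8)\varepsilon$ such that, for all symmetric $h$ and all $d>D$,*
$$\mathbb E[\Psi_d(h)^2;\mathcal G]\le4^{-d}\|h\|_\infty^2 .$$

Lemmas 4 and 5 are proved in Appendix A.

A variance bound is not enough for the terms of low degree. An output of probability $2^{-k}$ may have an estimate with standard deviation of order $2^{-k/2}$, and we must show that the negative part of this estimate is small compared with $2^{-k}$. The following theorem, proved in Section 6, supplies the relative bound.

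**Theorem 6.** *Let $Q(z)=\sum_{|A|\le D}q_{|A|}(z_A)$ be the expansion of a symmetric function of $N$ variables with degree at most $D$. Let $Q^\circ$ be the same sum restricted to spread sets. There is a coupling of $\xi\sim\mathbb P'$ with $\zeta\sim\pi^N$, not depending on $Q$, such that*
$$\mathbb E|Q^\circ(\xi)-Q(\zeta)|\le\frac1D\,\mathbb E|Q(\zeta)|.$$
*The same bound holds with $Q^\circ(\zeta)$ in place of $Q^\circ(\xi)$.*

**Proof of Theorem 2.** Let $F_a=\pi^nf_a$ and $\Phi_a=\sum_{d\le D}\Psi_d(f_a)$. The vector $\Phi$ depends on $\pi$ and is used only in the analysis. The coordinates of both $\Psi$ and $\Phi$ sum to one, because $\sum_af_a$ is the constant one. Under $\mathbb P'$ the samples in a spread set are independent, so $\mathbb E'\Phi=F$.

Fix $a$ and write $h=f_a$. Let $N_d$ be the number of spread $d$-sets, and define
$$Q(z)=\sum_{d\le D}\frac{\binom nd}{N_d}\sum_{|A|=d}h_d(z_A),\qquad U(z)=\sum_{d\le D}\frac{\binom nd}{\binom Nd}\sum_{|A|=d}h_d(z_A).$$
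By Lemma 4, $\Phi_a=Q^\circ(\xi)$.

Without the restriction $d\le D$, the sum defining $U(\zeta)$ would be the average of $h(\zeta_A)$ over all $n$-sets. That average is nonnegative and has mean $F_a$. Its term of degree $d$ has second moment at most $(n/N)^d\|h\|_\infty^2$, by orthogonality. Hence
$$\mathbb E|U(\zeta)|\le F_a+2^{-D}\|f_a\|_\infty .$$

Averaging $Q^\circ$ over permutations of its arguments gives $U$. The second bound of Theorem 6 therefore yields $\mathbb E|U(\zeta)-Q(\zeta)|\le\mathbb E|Q(\zeta)|/D$. Together with the first bound, this gives $\mathbb E'|\Phi_a|\le\frac{D+1}{D-1}\mathbb E|U(\zeta)|$. Summing over $a$,
$$\mathbb E'\|\Phi\|_1\le\frac{D+1}{D-1}\,(1+2^{k-D}).$$

Lemma 5 gives $\mathbb E[\|\Psi-\Phi\|_1;\mathcal G]\le2^{k-D}$. Using (4) and $k\le D/2$,
$$\begin{aligned}\|\mathbb E\sigma(\Psi)-F\|_1&\le\mathbb E\|\sigma(\Psi)-\sigma(\Phi)\|_1+\|\mathbb E\sigma(\Phi)-\mathbb E'\sigma(\Phi)\|_1+\mathbb E'\|\sigma(\Phi)-\Phi\|_1\\&\le2(J^2+8)\varepsilon+2^{k-D+1}+2J^2\varepsilon+\mathbb E'\|\Phi\|_1-1\\&\le\frac2{D-1}+O(D^{-10}).\end{aligned}$$
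This is at most $4/D$ when $D_0$ is large. The total variation distance is half of it. ∎

## 6. Terms of Low Degree

In this section the cells are independent, and $\|\cdot\|$ denotes $\mathbb E|\cdot|$.

Attaching random signs to independent mean zero variables $x_i$ changes $\mathbb E|\sum x_i|$ by a factor of at most two (de la Peña and Giné, 1999). A sum of constants with random signs has $L^1$ norm at least $2^{-1/2}$ times its $L^2$ norm (Szarek, 1976). Thus
$$\tfrac13\,\mathbb E\Big(\sum x_i^2\Big)^{1/2}\le\mathbb E\Big|\sum x_i\Big|\le2\,\mathbb E\Big(\sum x_i^2\Big)^{1/2}.\tag{5}$$

### 6.1 Sums

We begin with degree one. We couple each sample against its future, which makes the coupling reliable even at very rare values.

**Lemma 7.** *There is a coupling of $\xi\sim\mathbb P'$ with $\zeta\sim\pi^N$, independent across cells, such that for every union $V$ of cells and every $q$ with $\pi q=0$,*
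$$\Big\|\sum_{i\in V}\big(q(\xi_i)-q(\zeta_i)\big)\Big\|\le225\sqrt\varepsilon\,\Big\|\sum_{i\in V}q(\zeta_i)\Big\|.$$

**Proof.** Let $\xi_{>i}$ denote the later samples in the cell of $i$. Using fresh randomness for each $i$, generate $\zeta_i$ from $(\xi_i,\xi_{>i})$ by a maximal coupling of the conditional law of $\xi_i$ given $\xi_{>i}$ with $\pi$. Then $\zeta_i$ is independent of $\xi_{>i}$ and the later $\zeta_j$ jointly, so $\zeta\sim\pi^N$. For every $z$ with $\pi(z)>0$,
$$\Pr(\xi_i=\zeta_i=z)=\pi(z)\sum_w\min\{\Pr(\xi_{>i}=w\mid\xi_i=z),\ \Pr(\xi_{>i}=w)\}\ge(1-\varepsilon)\pi(z).$$

For any function $u$, put $\Delta_i=u(\xi_i)-u(\zeta_i)$. It follows that $\mathbb E\Delta_i=0$, $\mathbb E|\Delta_i|\le2\varepsilon\,\pi|u|$ and $\mathbb E\Delta_i^2\le4\varepsilon\,\pi u^2$. For $j>i$ in the same cell, $\zeta_i$ is independent of $\Delta_j$, and $\mathbb E[\Delta_j\mid\xi]$ depends only on $(\xi_j,\xi_{>j})$. So (3) gives $|\mathbb E\Delta_i\Delta_j|\le4\varepsilon(j-i)^{-2}\pi u^2$. With $m=|V|$, we obtain
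$$\Big\|\sum_{i\in V}\Delta_i\Big\|\le\min\Big\{2\varepsilon m\,\pi|u|,\ \sqrt{20\varepsilon m\,\pi u^2}\Big\}.\tag{6}$$

We now split $q$ in the manner of Johnson and Schechtman (1989). Let $\Sigma=(\sum_{i\in V}q(\zeta_i)^2)^{1/2}$ and $M=\mathbb E\Sigma$, which we may assume is positive. Write $q=u_1+u_2$, where $u_1=q\,1\{|q|>4M\}$.

With probability at least $3/4$ no $|q(\zeta_i)|$ exceeds $4M$. Restricting to the events on which exactly one does gives $M\ge\frac34m\,\pi|u_1|$.

Next, $\sum u_2(\zeta_i)^2$ has mean $v=m\,\pi u_2^2$ and variance at most $16M^2v$. If $v>256M^2$, Chebyshev's inequality would give $M\ge\frac34\sqrt{v/2}>M$. So $\sqrt v\le16M$.

Apply the first bound in (6) to $u_1$ and the second to $u_2$. The total is at most $75\sqrt\varepsilon M$, and (5) completes the proof. ∎

### 6.2 Derivatives

For a symmetric function $Q$ of $N'$ variables, put
$$\partial_zQ=Q(z,\cdot)-\sum_{z'}\pi(z')Q(z',\cdot),\qquad\partial_\nu Q=\sum_z\nu(z)\,\partial_zQ .$$
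These are symmetric functions of $N'-1$ variables, of no greater degree. In norms, their arguments are independent draws from $\pi$. Let $\nu^{(m)}$ be the empirical measure of $m$ further independent draws.

**Lemma 8.** *Let $Q$ be symmetric of degree at most $D$ in $N'\ge N/2$ variables. If $m\le N/(64D^2)$ is a power of two, then*
$$\|\partial_{\nu^{(m)}}Q\|\le\frac{96D^3}{\sqrt{mN}}\,\|Q\|.$$

**Proof.** Markov's inequality states that a polynomial $p$ of degree at most $D$ satisfies $\max_{[0,1]}|p'|\le2D^2\max_{[0,1]}|p|$. By applying linear functionals, it also holds for polynomials with values in a normed space.

Let $m'=N/(64D^2)$ and $R=\partial_{\nu^{(m')}}Q$. Let $\bar R$ be $R$ with $m'-1$ of its arguments integrated out. Write $Q=\sum_Aq_{|A|}(\zeta_A)$, choose a set $V$ of $m'$ coordinates, and consider
$$p(t)=\sum_At^{|A\cap V|}q_{|A|}(\zeta_A).$$
This is the average result of integrating out each coordinate in $V$ independently with probability $1-t$. So $\|p(t)\|\le\|Q\|$ on $[0,1]$. The derivative $p'(0)$ is the sum of the terms with $|A\cap V|=1$, which has the same law as $m'\bar R$. Hence $\|\bar R\|\le2D^2\|Q\|/m'$.

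To pass from $\bar R$ to $R$, integrate out each argument of $R$ independently with probability $1/(8D^2)$. By Markov's inequality again, the average result is within $\|R\|/4$ of $R$. The number of arguments integrated out is binomial with mean at least $2m'\ge16$, so it is less than $m'$ with probability at most $1/4$. When it is at least $m'$, the result has norm at most $\|\bar R\|$, by symmetry. Thus $\frac34\|R\|\le\|\bar R\|+\frac14\|R\|$, and
$$\|R\|\le4D^2\|Q\|/m'.$$

Finally, $\nu^{(m')}$ is an average of $m'/m$ independent copies of $\nu^{(m)}$. For $\pi q=0$, the lower bound in (5) and the Cauchy–Schwarz inequality give $\|\nu^{(m)}q\|\le3\sqrt{m'/m}\,\|\nu^{(m')}q\|$. Apply this to $q(z)=\partial_zQ$, conditionally on the other arguments. The resulting bound is $12D^2\|Q\|/\sqrt{mm'}$, as claimed. ∎

### 6.3 Replacing One Group

For a group $G$, define a linear operation $\mathcal T_G$ on functions of $\zeta$ as follows. Expand the function in the variables of $G$, holding the others fixed. Delete the terms whose index set is not spread, and evaluate the remaining terms at $\xi_G$ in place of $\zeta_G$.

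**Lemma 9.** *Let $R$ be symmetric of degree at most $D$ in at least $3N/4$ of the variables $\zeta_i$, including those of $G$. If $D_0$ is large enough, then*
$$\|\mathcal T_GR-R\|\le\frac{\|R\|}{2DJ}.$$
*The same holds if the remaining terms are evaluated at $\zeta_G$.*

**Proof.** Let $m=N/J$ and $m_0=m/D$. Write
$$R=\sum_{s=0}^D\ \sum_{A\subset G,\,|A|=s}r_s(\zeta_A),$$
where the degenerate kernel $r_s$ also depends on the variables outside $G$. The value $r_s(z_1,\dots,z_s)$ is obtained from $\partial_{z_1}\cdots\partial_{z_s}R$ by integrating out the rest of $G$. Let $\nu_1,\dots,\nu_s$ be independent copies of $\nu^{(m_0)}$. Applying Lemma 8 a total of $s$ times gives
$$m^s\|(\nu_1\otimes\cdots\otimes\nu_s)r_s\|\le\lambda^s\|R\|,\qquad\lambda=\frac{96D^3m}{\sqrt{m_0N}}=96D^{-23/2}.\tag{7}$$

We use two ways of averaging. First, choose $s$ disjoint $m_0$-subsets of $G$ at random, and integrate $r_s$ against the product of their empirical measures. The average over this choice is the mean of $r_s(\zeta_A)$ over all $s$-sets in $G$. Second, choose $s$ disjoint families of $J/D$ cells of $G$, each family containing $m_0$ leaves. The corresponding average is the mean over the spread $s$-sets. By (7), the full sum and the spread sum of order $s$ each have norm at most $\lambda^s\|R\|$.

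*Deleting terms with $s\ge3$.* This costs at most $2\sum_{s\ge3}\lambda^s\|R\|\le4\lambda^3\|R\|$.

*Deleting terms with $s=2$.* In each cell $c$ of $G$ choose at random two disjoint subsets of size $m_0/J$, with empirical measures $\nu_c$ and $\nu_c'$. Put $x_{cc'}=(\nu_c\otimes\nu'_{c'})r_2$. The deleted sum is $\binom{m/J}2$ times the average of $\sum_cx_{cc}$ over this choice.

Fix the choice and condition on the variables outside $G$. The $x_{cc}$ are independent with mean zero. Also, $\sum_cx_{c,c+i}^2$ has the same law for each cyclic shift $i$. By (5) and concavity of the square root,
$$\mathbb E\Big|\sum_cx_{cc}\Big|\le2J^{-1/2}\,\mathbb E\Big(\sum_{c,c'}x_{cc'}^2\Big)^{1/2}\le16J^{-1/2}\,\mathbb E\Big|\sum_{c,c'}x_{cc'}\Big|.$$
For the last step, attach random signs to the rows and to the columns, at a cost of a factor four. Two uses of Szarek's bound, with Minkowski's inequality between them, show that the average over signs of the absolute value of the double sum is at least $\frac12(\sum x_{cc'}^2)^{1/2}$.

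Since $\sum x_{cc'}$ has the law of $J^2(\nu_1\otimes\nu_2)r_2$, Equation (7) bounds the cost of this deletion by $8J^{-1/2}\lambda^2\|R\|$. No terms with $s\le1$ are deleted.

*Replacing $\zeta_G$ by $\xi_G$.* Use the second way of averaging. The $s$ families are independent. Write the empirical measure of $\xi$ on each family as that of $\zeta$ plus a difference, and expand the product. Let $\kappa=225\sqrt\varepsilon$. Conditionally on all other variables, Lemma 7 replaces a difference by the empirical measure of $\zeta$ at the cost of a factor $\kappa$. So the total change is at most
$$\sum_{s\ge1}\big((1+\kappa)^s-1\big)\lambda^s\|R\|\le\kappa\sum_{s\ge1}(2\lambda)^s\|R\|\le\kappa\|R\|.$$

The three costs add up to $O(D^{-34})\|R\|$, whereas $DJ=D^{31}$. ∎

**Proof of Theorem 6.** The operations $\mathcal T_G$ act on different variables, and applying all of them to $Q(\zeta)$ gives $Q^\circ(\xi)$. Therefore
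$$Q^\circ(\xi)-Q(\zeta)=\sum_{\mathcal B\ne\emptyset}\ \prod_{G\in\mathcal B}(\mathcal T_G-I)\,Q,$$
where $\mathcal B$ ranges over sets of groups. The factor $\mathcal T_G-I$ annihilates every term whose index set misses $G$. So only sets with $|\mathcal B|\le D$ contribute.

Apply the factors one at a time, conditioning on all the variables in the groups already treated. At each stage the function is symmetric, and of degree at most $D$, in the remaining variables. There are at least $N-DN/J\ge3N/4$ of these, and the remaining groups are independent of those conditioned on. Lemma 9 thus bounds the term for $\mathcal B$ by $(2DJ)^{-|\mathcal B|}\|Q\|$. The sum is at most
$$\big((1+1/(2DJ))^J-1\big)\|Q\|\le\|Q\|/D.$$
The argument for $Q^\circ(\zeta)$ is identical. ∎

## 7. A Lower Bound for Selecting a Controller

A rapidly mixing chain can carry all its information in rare excursions of length $L\gg\tau$. A path spends $L$ steps to see one such excursion, while an independent sample can land anywhere along it. We repeat this structure $k$ times, as in the method of Assouad (1983).

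Fix integers $k\le n$ and $L\ge\tau$. The states are a hub and the triples $(j,b,\ell)$ with $1\le j\le k$, $b=\pm1$ and $1\le\ell\le L$. Put
$$x_\ell=\frac{e^{-(\ell-1)/\tau}}{8n\tau},\qquad\gamma=\frac{x_L}2 .$$
For an unknown $s\in\{\pm1\}^k$, give the hub weight one and set
$$w(j,b,\ell)=x_\ell-\gamma\,1\{b\ne s_j\}.$$
From the hub, the chain moves to $(j,b,1)$ with probability $w(j,b,1)$. From $(j,b,\ell)$ with $\ell<L$, it moves to $(j,b,\ell+1)$ with probability $w(j,b,\ell+1)/w(j,b,\ell)$. In all other cases it moves to the hub.

The chain is ergodic. Every state moves to the hub with probability at least $1-e^{-1/\tau}$, so the mixing time is at most $\tau$. The stationary distribution is $w/\Omega$, where the total weight $\Omega$ does not depend on $s$. Since $\sum_\ell x_\ell\le1/(4n)$, we have $1\le\Omega\le3/2$.

To make this a POMDP, let the controller observe $j$, choose an action $u=\pm1$ and receive reward $ub$. The hub gives no reward, and actions do not affect the motion. A reactive controller $a\in\{\pm1\}^k$ has average reward $(L\gamma/\Omega)\sum_ja_js_j$. It therefore earns the fraction
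$$\chi=\frac1k\sum_ja_js_j$$
of the reward of the best reactive controller.

**Theorem 10.** *Let $\alpha=nL\gamma/3$ and $\alpha'=(T+L)\gamma$.*

1. *There is a rule on $n$ independent samples whose controller satisfies, for every $s$, $\mathbb E\chi\ge\alpha$ and $\Pr(\chi\ge\alpha/2)\ge1-40/(k\alpha^2)$.*
2. *Let $s$ be uniform. Every learner that sees $T$ steps of the stationary chain, including the states, has $\mathbb E\chi\le\alpha'$ and $\Pr(\chi\ge\alpha/2)\le4\alpha'/\alpha+16/(k\alpha^2)$.*

**Proof.** For the first part, let $a_j$ be the sign $b$ of the first sample with index $j$, or a fair coin if there is none. The stationary mass $p$ of index $j$ is at most $1/(2n)$, so
$$\mathbb E\,a_js_j=\frac{L\gamma}\Omega\sum_{i=0}^{n-1}(1-p)^i\ge\alpha .$$
Resampling one sample changes $k\chi$ by at most four, and changes it with probability at most $k/n$. Resampling a coin changes it by at most two. The inequality of Efron and Stein (1981) gives $\operatorname{Var}(k\chi)\le10k$, and Chebyshev's inequality gives the claim.

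For the second part, generate the path by drawing a whole excursion at each visit to the hub. An excursion of type $(j,b)$ and length $\ell<L$ has probability $x_\ell-x_{\ell+1}$, which does not depend on $s$. One of length $L$ has probability $w(j,b,L)$. So changing $s_j$ alters the law of each draw by $\gamma$ in total variation. It alters the joint law of the initial state and the excursion in progress by $L\gamma/\Omega$. The two path laws therefore differ by at most $\alpha'$, and $\mathbb E\,a_js_j\le\alpha'$ for every learner.

The probability of remaining at the hub does not depend on $s$. Hence the likelihood of a path is a product of factors that each involve at most one $s_j$, and the $s_j$ are independent given the path. Let $m_j$ be their conditional means. Taking $a_j=\operatorname{sign}m_j$ shows that $\mathbb E|m_j|\le\alpha'$. Given the path and the output, $\chi$ has mean at most $\frac1k\sum|m_j|$ and variance at most $1/k$. The former quantity reaches $\alpha/4$ with probability at most $4\alpha'/\alpha$, and Chebyshev's inequality finishes the proof. ∎

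**Proof of the lower bound in Theorem 1.** We may replace $k$ by $\min\{k,n\}$. Suppose first that $k/\delta\ge576^{12}$, and take $L=\tau\lfloor\frac14\ln(k/\delta)\rfloor$. Then
$$\alpha\ge\frac{e^{-L/\tau}}{48}\ge\frac{(\delta/k)^{1/4}}{48}\ge12(\delta/k)^{1/3}\ge\min\{4\delta,\ 20/\sqrt k\}.$$
Suppose that the rule of Theorem 10 is $\delta$-simulated from $T$ steps. If $\alpha\ge4\delta$, comparing expectations gives $\alpha'\ge\alpha-2\delta\ge\alpha/2$. If $\alpha\ge20/\sqrt k$, comparing probabilities gives $0.9-\delta\le4\alpha'/\alpha+0.04$. In both cases $\alpha'\ge\alpha/7$, that is, $T+L\ge nL/21$. As $n\ge42$, we have $T\ge nL/42$.

If $k/\delta<576^{12}$, it suffices to show that $T\ge c\tau n$. Take a chain on $\{0,1\}$ that is redrawn from $\pi$ with probability $1/\tau$ and otherwise stays in place. Let the rule report whether state $1$ occurs. Compare $\pi(1)=2/n$ with the limit $\pi(1)\to0$. The output laws differ by at least $1-e^{-2}$, and the path laws by at most $(2/n)(1+T/\tau)$. With $\delta\le1/4$ this forces $T\ge\tau(0.18n-1)$. ∎

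## 8. Conclusions

Any guarantee proved for a $k$-bit rule on $n$ independent samples can be obtained, up to an error $\delta$ in probability, from a single path of length $O(\tau n\ln(k/\delta))$. For $k\le n$, no smaller order suffices in general. This extends the comparison of Greensmith et al. (2004) from the variance of an average to the full output distribution of a learning procedure, and identifies what that extension must cost.

The result has limits. Algorithm 1 evaluates the rule on exponentially many subsets, needs an upper bound on the mixing time, and has very large constants. It builds a new procedure, so it does not establish convergence of an existing online algorithm run directly on the path. The lower bound is a worst case, and particular problems can be easier. It would be useful to know which natural classes of rules admit an efficient simulation of the optimal length.

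## Appendix A. Proofs for Section 5

**Proof of Lemma 4.** For $d\le J^2/2$, let $w_d$ be uniform on the $d$-sets of cells. Now suppose that $p\ge J^2/2$ is a power of two, and that $w_p$ has been defined at the depth with $2p$ nodes. Refine it by one level, to obtain $\tilde w_p$ on $4p$ nodes.

For a $p$-set $A$ of these nodes and $p\le m\le2p$, let $u^m_{A,i}$ be uniform on the $m$-sets that meet $A$ in exactly $i$ nodes. Put
$$E^m_A=\sum_{i=0}^p\ell_i(m)\,u^m_{A,i},\qquad\ell_i(m)=\prod_{\substack{0\le i'\le p\\i'\ne i}}\frac{m-i'}{i-i'} .$$
The $\ell_i$ are the Lagrange polynomials for the points $0,\dots,p$. Hence, for $0\le r\le p$, the integral of $B\mapsto\binom{|B\cap A|}r$ against $E^m_A$ is $\binom mr$. These $p+1$ numbers determine any signed measure on $m$-sets that is invariant under the permutations preserving $A$.

Passing to a random $d$-subset multiplies the $r$th number by $\binom dr/\binom mr$. So the $d$-marginal of $E^m_A$ is $E^d_A$ for $p\le d\le m$. Also, $E^p_A$ is the point mass at $A$.

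Define $w_m=\sum_A\tilde w_p(A)E^m_A$ for $p<m\le2p$. By induction, the refinements of the $w_d$ to the leaves are marginals of one another. Let $W$ be the refinement of $w_n$.

For the norm, $|\ell_i(m)|\le\binom pi\binom mp$, so
$$\|w_m\|_1\le2^p\binom mp\|w_p\|_1 .$$
Taking $m=2p$ and using induction gives $\|w_p\|_1\le8^p$ at powers of two. Then $\|w_m\|_1\le16^p\binom mp\le17^m$. ∎

**Proof of Lemma 5.** For a node $v$, let $\xi_v$ be the samples below it, $L_v$ their law and $\nu_v$ their empirical measure. For a set $B$ of $d$ nodes of equal depth, put $\Gamma_B=(\bigotimes_{v\in B}\nu_v)h_d$.

*Independent nodes.* The two children of a node of height $i$ are separated by a gap $ig$. So sums over them have correlation at most $2\sqrt\varepsilon\,i^{-2}$. By induction on the height, for a node with $u$ leaves and for $\pi q=0$,
$$\mathbb E(\nu_vq)^2\le\frac1u\prod_{i\ge1}(1+2\sqrt\varepsilon\,i^{-2})\,\pi q^2\le\frac2u\,\pi q^2 .$$
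If $s$ such nodes are made independent and $q$ is a degenerate function of $s$ variables, applying this bound in each variable gives
$$\mathbb E\big((\nu_{v_1}\otimes\cdots\otimes\nu_{v_s})q\big)^2\le(2/u)^s\|q\|_2^2.\tag{8}$$

*Marks.* For an internal node $v$ with children $v'$ and $v''$, let $K_v=(L_v-L_{v'}\otimes L_{v''})_+$. Its mass is at most $\varepsilon\,\mathrm{ht}(v)^{-4}$, where $\mathrm{ht}$ denotes height. Given $\xi$, mark each $v$ independently with probability $K_v(\xi_v)/L_v(\xi_v)$. The overall probability that $v$ is marked is then the mass of $K_v$.

Let $\mathcal M_j$ be the set of marked nodes of depth less than $j$ that have no marked ancestor. Given $\mathcal M_j=\mathcal M$, call a node of depth $j$ *free* if it is not below a member of $\mathcal M$. Then
$$\Pr(\xi=x,\ \mathcal M_j=\mathcal M)\le\prod_{v\in\mathcal M}K_v(x_v)\prod_{v\text{ free}}L_v(x_v).\tag{9}$$
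To see this, work down from the root. At an unmarked node use $L_v-K_v\le L_{v'}\otimes L_{v''}$, and stop at marked nodes and at depth $j$.

Let $j_0$ be the depth of the cells. We have $\Pr(\mathcal M_{j_0}\ne\emptyset)\le J^2\varepsilon$, so (9) gives $d_{TV}(\mathbb P,\mathbb P')\le J^2\varepsilon$. Put
$$\Lambda=\sum_{v\text{ marked}}\mathrm{ht}(v)\,2^{-\mathrm{depth}(v)},\qquad\mathcal G=\{\mathcal M_{j_0}=\emptyset,\ \Lambda\le1/4\}.$$
Since $\mathbb E\Lambda\le\varepsilon\sum_ii^{-3}\le2\varepsilon$, we have $\Pr(\mathcal G^c)\le(J^2+8)\varepsilon$. From now on assume $\|h\|_\infty=1$.

*Degrees $d\le J^2/2$.* On $\mathcal G$, the law of $\xi$ is dominated by $\mathbb P'$. Under $\mathbb P'$, the variables $\Gamma_B$ for different sets $B$ of cells are orthogonal. By (2) and (8),
$$\mathbb E[\Psi_d(h)^2;\mathcal G]\le\binom nd\binom{J^2}d^{-1}\Big(\frac{2J^2}N\Big)^d\le\Big(\frac{2en}N\Big)^d\le4^{-d}.$$

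*Degrees $d>J^2/2$.* Here $\Psi_d(h)=\binom nd\sum_Bw_d(B)\Gamma_B$. The nodes have depth $j$ with $2^j<4d$, and each has $u=N/2^j>N/(4d)$ leaves.

Fix a value $\mathcal M$ of $\mathcal M_j$ that is possible on $\mathcal G$, and let $r_0$ be the number of nodes at depth $j$ that are not free. Every member of $\mathcal M$ has height greater than $\log_2u$. So $r_0\log_2u\le2^j/4<d$, and $u^{2r_0}\le4^d$.

Fix any values of the samples below $\mathcal M$, and give the free nodes independent laws $L_v$. If $B$ contains $r\le r_0$ nodes that are not free, then Jensen's inequality, (8) and (2) give
$$\binom nd^2\mathbb E\,\Gamma_B^2\le\binom nd^2\Big(\frac2u\Big)^{d-r}\frac{4^r}{\binom{n-r}{d-r}}\le\binom nd\Big(\frac2u\Big)^d\Big(\frac{2eun}d\Big)^r .$$
The last step uses $\binom nd/\binom{n-r}{d-r}\le(en/d)^r$. Now $\binom nd(2/u)^d\le(8en/N)^d$, and $2en/d\le8eun/N\le u$. So the right side is at most $(32en/N)^d$.

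By Minkowski's inequality and Lemma 4, $\Psi_d(h)$ has second moment at most $(289\cdot32en/N)^d$ under this law. Finally, integrate over the fixed values and sum over $\mathcal M$ using (9). The total mass of the factors $\prod_{v\in\mathcal M}K_v$ is at most $(1+\varepsilon)^{2^j}\le e^{d/4}$. Hence
$$\mathbb E[\Psi_d(h)^2;\mathcal G]\le\big(289\cdot32\,e^{5/4}\cdot2^{-18}\big)^d\le4^{-d}.\qquad∎$$
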